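# THIRD-ORDER INTERACTIONS CAN BE RECOVERED IN SUBQUADRATIC TIME PER ROW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balanced residual search finds an interaction among three of $p$ columns with quadratic work per row, but its guarantee requires about $p$ times the optimal number of rows. Rectangular matrix multiplication removes that statistical loss. It still forms every pair product in every row, so its cost remains quadratic whatever the matrix multiplication exponent. We show that those products are unnecessary. All third moments of a table with $n$ rows can be computed exactly in $O(np^{1.997})$ arithmetic operations when $n\ge p^2$, and in $O(np^{1.93})$ when $n\ge p^5$. Once $n$ exceeds a sufficiently large fixed power of $p$, the cost is $O(np^{1.7})$. The algorithms combine products from different rows and cancel the resulting errors using a different order of multiplication. They recover interactions at the optimal sample size, allowing dependent bounded columns and any number of overlapping supports. The gain over earlier search algorithms concerns weak signals, which require tall tables.

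## 1 INTRODUCTION

Anonymous (2026) restores interactions missed by tabular foundation models by searching residuals for products of three columns. The main guarantee, Proposition 3 of that paper, concerns one triple with moment $a$, independent sign columns and a residual of sub-Gaussian norm at most $\tau$. Write $n_\star\asymp\tau^2a^{-2}\log(p/\delta)$ for the optimal sample size at failure probability $\delta$. With $L$ blocks, balanced search uses order $\lceil p/L\rceil n_\star$ rows and order $Lp^2$ operations per row. Every choice of $L$ therefore gives a total of order $p^3n_\star$.

Known tools improve this total. Forming all pair products and multiplying by the remaining table costs $p^{2+o(1)}n_\star$ when $n_\star\ge p^2$ (Uznański, 2026). To our knowledge, this is the best earlier bound in that range, even for methods that use additional rows. Faster matrix multiplication cannot lower it, because one input already has order $p^2n_\star$ entries. We ask whether every triple can be scored for less than the cost of writing these entries.

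We find that it can, with no approximation (Table 1). Within a batch of rows, we split each score into terms. Some terms first combine the second and third factors, while others first combine the first and third. Each term needs polynomially fewer intermediate values than either order would need alone.

Table 1: **Recovery of a weak third-order interaction.** All entries assume $n_\star\ge p^2$ and omit constant factors. The exponent $\nu_0$ is a large absolute constant.

| Method | Rows | Operations |
|---|---|---|
| Balanced search (Anonymous, 2026) | $\lceil p/L\rceil n_\star$ | $p^3n_\star$ |
| Pair products and rectangular multiplication | $n_\star$ | $p^{2+o(1)}n_\star$ |
| Theorem 2 | $n_\star$ | $p^{1.997}n_\star$ |
| Theorem 2, $n_\star\ge p^3$ | $n_\star$ | $p^{1.97}n_\star$ |
| Theorem 2, $n_\star\ge p^5$ | $n_\star$ | $p^{1.93}n_\star$ |
| Theorem 2, $n_\star\ge p^{\nu_0}$ | $n_\star$ | $p^{1.7}n_\star$ |

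Our results have three parts:

- **Exact scores below the cost of pair products.** Deterministic algorithms compute all third moments of a tall table with a per-row exponent below two. The exponent approaches $61/36<1.695$ as the table grows taller (Section 3.2).
- **Optimal sample size on general designs.** Recovery needs only bounded columns, sub-Gaussian residuals and a gap between moments. Supports may be numerous and may share pairs (Section 3.3).
- **Two explicit splittings.** An identity on a binary cube works with short batches. An identity on a grid gives the larger saving (Section 4).

## 2 Related work

**Interaction search.** The xyz algorithm uses random projections to locate interacting pairs (Thanei et al., 2018). Anonymous (2026) searches for triples through signed contractions over blocks of columns. That guarantee assumes independent signs, and its extension to several supports excludes shared pairs. We compute every score, so these restrictions disappear. The statistical analysis of exhaustive scoring is standard; our contribution is its cost.

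**Correlation search and sparse parities.** Valiant (2015) combines grouping with matrix multiplication to find correlated vectors and noisy sparse parities. Karppa et al. (2018) and Alman (2019) improve the correlation search. These methods remain preferable for strong signals. However, merging $g$ candidates into one score multiplies its variance by $g$, and hence requires $g$ times as many rows. Shortening the list of pairs in this way still leaves order $p^2\tau^2/a^2$ entries to write.

**Rectangular and multiway products.** Sufficiently unbalanced matrix products cost little more than their input and output sizes (Coppersmith, 1982; Lotti & Romani, 1983). We use the rectangular bounds of Uznański (2026), which extend the square exponent $9/4$ of OpenAI (2026). The closest recent work refutes the hyperclique hypothesis (Fischer, 2026; Alman et al., 2026; Chan et al., 2026) and accelerates rectangular multiway products (arXiv:2612.27091). Alman et al. also use a decomposition of an identity matrix, and we claim no priority for that principle. A general three-way product has order $p^2$ inputs per summation index. Our problem has only $3p$, and our bounds lie below the input size of the general product.

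**Cancellation across instances.** Sharing products between instances and correcting the cross terms goes back to trilinear aggregation (Pan, 1978). Fischer et al. (2026) accelerate sums of sparse convolutions by compressing each instance and postponing a linear map until after summation. We use the same postponement. Our cube splitting adapts the geometry of the induced matchings of Alon et al. (2012). It also uses a polynomial vanishing at small distances, following Frankl & Wilson (1981) and Golovnev & Haviv (2021). Our grid splitting starts from the classical commutator identity for Calogero–Moser matrices (Kazhdan et al., 1978).

## 3 Scoring every triple

### 3.1 Problem setting

Given three tables $X,Y,Z\in\mathbb R^{n\times p}$, we seek all entries

$$\Theta_{ijk}=\sum_{t=1}^nX_{ti}Y_{tj}Z_{tk}.$$

For residual search, take $X_{ti}=R_tZ_{ti}/n$ and $Y=Z$. Then $\Theta_{ijk}$ is the empirical version $\widehat T_S$ of the moment $T_S=\mathbb E[R\prod_{l\in S}Z_l]$ on the triple $S=\{i,j,k\}$.

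We count exact arithmetic operations and comparisons. The sub-Gaussian norm is $\|R\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{R^2/c^2}\le2\}$.

### 3.2 Exact scores cost less than pair products

**Theorem 1** (Subquadratic cost per row)**.** *All entries of $\Theta$ can be computed exactly and deterministically in $O((n+p^\nu)p^\gamma)$ operations in each of the following cases.*

*(i) The pair $(\nu,\gamma)$ is $(2,\,1.997)$, $(3,\,1.97)$ or $(5,\,1.93)$.*

*(ii) The exponent $\gamma$ is any constant above $61/36$, and $\nu$ is a constant depending only on $\gamma$.*

The saving extends to every odd order $r$. Dividing the factors into two groups would cost order $p^{(r+1)/2}$ per row.

**Corollary 1** (Odd orders)**.** *For each fixed odd $r\ge3$, there is a constant $\nu$ such that all moments of order $r$ can be computed in $O((n+p^\nu)p^{r/2+1/5})$ operations.*

### 3.3 Recovery attains the optimal sample size

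**Theorem 2** (Recovery from exact scores)**.** *Let $(Z_t,R_t)$ be iid, with $Z_t\in[-1,1]^p$ and $\|R\|_{\psi_2}\le\tau$. Suppose a family $\mathcal S$ of triples satisfies*

$$\min_{S\in\mathcal S}|T_S|\ \ge\ \max_{S\notin\mathcal S}|T_S|+a$$

*for some $a>0$. There is a universal $C$ such that, whenever*

$$n\ge n_\star:=\left\lceil C\tau^2a^{-2}\log(2p^3/\delta)\right\rceil,$$

*the $|\mathcal S|$ largest values of $|\widehat T_S|$ occur exactly on $\mathcal S$ with probability at least $1-\delta$. For every $(\nu,\gamma)$ in Theorem 1, they can be found in $O((n+p^\nu)p^\gamma)$ operations.*

*Conversely, let $p\ge6$, $a\le\tau/4$ and $\delta\le1/8$. Every procedure needs $\Omega(n_\star)$ rows, even with independent sign columns and a single nonzero third moment.*

The first statement covers the model of Proposition 3 in Anonymous (2026) and removes its factor $\lceil p/L\rceil$. For short tables, direct scoring gives the same statistical guarantee in $O(p^3n_\star)$ operations. Taking the cheaper algorithm therefore never exceeds the order of the bound for balanced search.

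## 4 Splitting a batch of rows

Index a batch of rows by a set $\mathcal G$ of size $d$, and a block of columns of $Z$ by a set $\mathcal C$. Fix one column of $X$ and one of $Y$. Their restrictions to the batch are $x,y\in\mathbb R^{\mathcal G}$, and the block is $z\in\mathbb R^{\mathcal C\times\mathcal G}$. A *kernel* $K$ defines the trilinear map

$$K[x,y,z]_e=\sum_{c\in\mathcal C}\ \sum_{t,s\in\mathcal G}K(e,c,t,s)\,x_sy_tz_{ct},\qquad e\in\mathcal C.$$

The desired scores come from $\mathsf I(e,c,t,s)=\mathbf 1[e=c,\ s=t]$.

We say that $K$ has *left width* at most $m$ if

$$K[x,y,z]_e=\sum_{s\in\mathcal G}\sum_{h=1}^mF(e,s,h)\,x_s\,U_h(y,z) \tag{1}$$

for fixed coefficients $F$ and bilinear forms $U_h$. We call these forms *summaries*. Right width is defined by exchanging $x$ and $y$. The kernel $\mathsf I$ needs $|\mathcal C|d$ summaries on either side.

**Using both sides reduces width.** When $\mathcal C=\mathcal G$, a simple example is

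$$\sum_sx_sy_sz_{es}=\sum_sx_s\,(y_sz_{es}+y_ez_{se})-y_e\sum_sx_sz_{se}.$$

The expression in parentheses is symmetric in $e$ and $s$. The first term thus has left width at most $d(d+1)/2$, and the correction has right width at most $d$. Lemmas 2 and 3 obtain polynomial savings of this kind.

**Width controls the cost of summing batches.** The coefficients in Equation 1 are the same for every batch, so we apply them only once.

**Lemma 1** (Summation over batches)**.** *Let $X,Y$ have $P$ columns and let $Z$ have $p$ columns, divided into blocks indexed by $\mathcal C$. Suppose $K$ has left or right width at most $m$, and all its summaries are available on $N$ batches. Summing $K$ over these batches, for all columns and blocks, takes one matrix product of dimensions*

$$Pd\times N\qquad\text{by}\qquad N\times Ppm/|\mathcal C|,$$

*followed by $O(P^2pdm)$ operations.*

**A cube gives a saving with short batches.** Here $d$ can be a small power of $p$, and one thin matrix product computes all summaries of a batch.

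**Lemma 2** (Cube splitting)**.** *Let $\mathcal C=\mathcal G=\{0,1\}^\ell$ and $d=2^\ell$. Then $\mathsf I$ is the sum of a kernel of left width $O(d^{15/8})$ and a kernel of right width $O(d^{15/8})$. In each summary, the coefficient of any entry of $y$, respectively $x$, is a constant multiple of one entry of $z$.*

**A grid gives narrower summaries.** Its batches are too long for a single dense product. We instead arrange the summaries into many small matrix products.

**Lemma 3** (Grid splitting)**.** *Fix an integer $E\ge2$ and $\eta>0$. Let $\ell$ be a multiple of three, $|\mathcal C|=p=E^{2\ell}$ and $d=p^{E^2/2}$. Then $\mathsf I$ is a signed sum of at most $5^\ell$ kernels, each of left or right width $O(dp^{2/3})$. For each kernel, the summaries of one block $z$ with $p$ different vectors can be computed in $O(dp^{61/36+\eta})$ operations.*

## 5 Discussion

On tall tables, the optimal sample size is compatible with subquadratic work per row. The computational saving is an algebraic identity. It therefore also applies to estimated transforms and cross-fitted residuals, although Theorem 2 does not analyze their sampling error.

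**Independent evaluations share work.** Theorem 1 also implies that many independent copies of any $p\times p\times p$ tensor have rank $O(p^{1.7})$ per copy (Appendix E). One generic tensor has rank at least $p^2/3$. Additivity of tensor rank, disproved by Shitov (2019), thus fails by a polynomial factor. The same reduction shows that arithmetic circuits with per-row exponent approaching one would give matrix multiplication exponent two.

**Limitations.** We obtain no improvement over rectangular multiplication when $n$ is much smaller than $p^2$. In particular, we do not improve correlation search at constant signal strength. The exponent $\nu$ that our proof needs for $\gamma=1.7$ is extremely large, and all bounds inherit the constants of fast matrix multiplication. We report no experiments and make no claim about floating-point stability. We do not know whether $61/36$ is optimal.

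**Appendix outline.** Appendix A states the matrix multiplication bounds and proves Lemma 1. Appendices B and C construct the splittings and prove the two parts of Theorem 1. Appendix D proves Theorem 2, and Appendix E treats tensor rank.

## A Matrix products

**Rectangular bounds.** Let $\omega(\alpha_1,\alpha_2,\alpha_3)$ be the exponent for multiplying a $p^{\alpha_1}\times p^{\alpha_2}$ matrix by a $p^{\alpha_2}\times p^{\alpha_3}$ matrix. Every strictly larger exponent is attained by an arithmetic circuit. The function $\omega$ is symmetric, monotone and convex (Lotti & Romani, 1983).

Theorem 1.1 of Uznański (2026) holds over every field of characteristic zero. For $\alpha_1\ge\alpha_2\ge\alpha_3>0$, it bounds $\omega$ by $\alpha_1+\alpha_2$ if $\alpha_3\le\alpha_1\alpha_2/(\alpha_1+\alpha_2)$. Otherwise the bound is

$$\frac{\alpha_1+\alpha_2+\alpha_3}{2}+\frac14\left(\frac{\alpha_1\alpha_2}{\alpha_3}+\frac{\alpha_1\alpha_3}{\alpha_2}+\frac{\alpha_2\alpha_3}{\alpha_1}\right).$$

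Equivalently, whenever $\alpha_3$ is the smallest argument,

$$\omega(\alpha_1,\alpha_2,\alpha_3)\le\alpha_1+\alpha_2+\phi,\qquad \phi=\frac{\big(\alpha_3(\alpha_1+\alpha_2)-\alpha_1\alpha_2\big)_+^2}{4\alpha_1\alpha_2\alpha_3}. \tag{2}$$

*Proof of Lemma 1.* Consider left width; the other case is symmetric. Write $x^{b,i}$, $y^{b,j}$ and $z^{b,k}$ for columns $i,j$ and block $k$ in batch $b$. The stated matrix product computes every sum

$$\sum_{b=1}^Nx^{b,i}_s\,U_h(y^{b,j},z^{b,k}),$$

with rows indexed by $(i,s)$ and columns by $(j,k,h)$. For each of the $P^2p/|\mathcal C|$ choices of $(i,j,k)$, applying $F$ costs $O(|\mathcal C|dm)$. □

## B The cube splitting

### B.1 Exact identity

Let $\Delta$ denote Hamming distance and $|s|$ Hamming weight. Vectors are added over the integers. Set $\theta=0.294$, and call two binary vectors *close* if their distance is at most $\theta\ell$.

For $v\in\{0,1,2\}^\ell$, let $Q(v)$ be the set of positions equal to one, and put $r(v)=|Q(v)|$. Thus $r(c+t)=\Delta(c,t)$. When $r(v)>\theta\ell$, define

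$$k(v)=\left\lfloor\frac{r(v)-\theta\ell}{2}\right\rfloor,\qquad g_v(s,t)=\prod_{j=1}^{k(v)}\left(1-\frac{\Delta(s,t)}{2j}\right).$$

Set $K(e,c,t,s)=g_{c+t}(s,t)$ if

$$\Delta(c,t)>\theta\ell,\qquad e+s=c+t,\qquad |s|=|t|,$$

and set it to zero otherwise. We claim that

$$K(e,c,t,s)=\mathsf I(e,c,t,s)\quad\text{whenever $e$ and $t$ are not close.} \tag{3}$$

If $s=t$, then $g_v(t,t)=1$, and both sides equal $\mathbf 1[e=c]$.

Now suppose $s\ne t$ and $K(e,c,t,s)\ne0$, and put $v=c+t$. Equal weights give $\Delta(s,t)=2j$ for an integer $j\ge1$. Since $g_v(s,t)\ne0$, we have $j\ge k(v)+1$, and hence $2j>r(v)-\theta\ell$. Outside $Q(v)$, the vectors $e,c,t,s$ all agree. On $Q(v)$ we have $e=1-s$, so $e$ differs from $t$ exactly where $s$ agrees with $t$. Therefore $\Delta(e,t)=r(v)-2j<\theta\ell$. This proves Equation 3.

### B.2 Proof of Lemma 2

We use the splitting $\mathsf I=K+(\mathsf I-K)$.

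**Right width.** By Equation 3,

$$(\mathsf I-K)[x,y,z]_e=\sum_{t\text{ close to }e}y_tV_{e,t}(x,z),\qquad V_{e,t}=\sum_{c,s}(\mathsf I-K)(e,c,t,s)\,x_sz_{ct}.$$

For each $s$, only $c=e+s-t$ can contribute. With $H$ the binary entropy, there are at most $2^{(1+H(\theta))\ell}$ close pairs. Since $H(0.294)<0.874$, the width is at most $d^{15/8}$.

**Left width.** For $r(v)>\theta\ell$ and $0\le w\le\ell$, let

$$\mathcal F(v,w)=\{s\in\{0,1\}^\ell:\ v-s\in\{0,1\}^\ell,\ |s|=w\}.$$

On this set, $v$ determines the coordinates outside $Q(v)$, and $\Delta(s,t)=2(w-\langle s,t\rangle)$ is affine in $s$. Expanding $g_v$ and using $s_i^2=s_i$ gives rational coefficients $\psi_{v,A}(t)$ with

$$g_v(s,t)=\sum_{A\subseteq Q(v),\ |A|\le k(v)}\psi_{v,A}(t)\prod_{i\in A}s_i\qquad\big(s,t\in\mathcal F(v,w)\big).$$

Define the summaries

$$U_{v,w,A}(y,z)=\sum_{t\in\mathcal F(v,w)}\psi_{v,A}(t)\,y_tz_{v-t,t}.$$

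Each $y_t$ meets at most one entry of $z$. Moreover,

$$K[x,y,z]_e=\sum_{s:\ r(e+s)>\theta\ell}\ \sum_A\Big(\prod_{i\in A}s_i\Big)x_s\,U_{e+s,|s|,A}(y,z),$$

which has the form of Equation 1.

It remains to count the summaries. Fix $0<u<1$. For $r=r(v)$, every admissible $A$ has $2|A|\le r-\theta\ell$. There are thus at most $(1+u^2)^ru^{-(r-\theta\ell)}$ such sets. Summing over $v$ and $w$ bounds the width by

$$(\ell+1)\sum_{r=0}^\ell\binom\ell r2^{\ell-r}(1+u^2)^ru^{-r+\theta\ell}=(\ell+1)\big[(2+u+u^{-1})u^\theta\big]^\ell.$$

At $u=0.55$, the expression in brackets is below $2^{1.874}$. The width is therefore $O(d^{15/8})$. □

### B.3 Proof of Theorem 1(i)

Divide the table into chunks of $\lceil p^\nu\rceil$ rows, padding with zeros. It suffices to process one chunk in $O(p^{\nu+\gamma})$ operations.

Take $\beta$ from Table 2, and let $d$ be the largest power of two not exceeding $p^\beta$. Pad the numbers of rows and columns to multiples of $d$. Lemma 2 gives two kernels of width $m=O(p^{15\beta/8})$, to be summed over $N=O(p^{\nu-\beta})$ batches. We describe the left kernel; exchanging $X$ and $Y$ handles the other.

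**Computing summaries.** For each batch, form a $d\times(pm/d)$ matrix. Its entry in row $t$ and column $(k,h)$ is the coefficient of $y_t$ in summary $h$ for block $k$. By Lemma 2, each entry takes at most one multiplication. Multiplying by the $p\times d$ transposed batch of $Y$ gives every summary.

This product has exponent $\omega(1+7\beta/8,\,1,\,\beta)$. For $\beta\le0.6$ we have $\beta(2+7\beta/8)\le1+7\beta/8$, so $\phi=0$ in Equation 2. Over all batches, the exponent is at most $\nu+2-\beta/8$.

**Summing batches.** The product in Lemma 1 has exponent

$$\omega(\nu-\beta,\ 2+7\beta/8,\ 1+\beta)\le\nu+2-\beta/8+\phi.$$

Table 2 shows that this is strictly below $\nu+\gamma$. The final step of Lemma 1 costs $O(p^{3+3\beta})$, and $3+3\beta<\nu+1.9$ in each case. All coefficients depend only on $p$ and can be tabulated in $d^{4+o(1)}=O(p^3)$ operations. □

Table 2: **Parameters for the cube splitting.** The last two columns are rounded upward.

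| $\nu$ | $\beta$ | Arguments of $\omega$ | $\phi$ | $2-\beta/8+\phi$ |
|---|---|---|---|---|
| 2 | 0.064 | $(1.936,\ 2.056,\ 1.064)$ | 0.0043 | 1.9963 |
| 3 | 0.32 | $(2.68,\ 2.28,\ 1.32)$ | 0.0060 | 1.9660 |
| 5 | 0.6 | $(4.4,\ 2.525,\ 1.6)$ | 0 | 1.9250 |

**Dependence on recent bounds.** An exponent below two also follows from classical results. Coppersmith (1982) gives $\omega(1,0.17,1)=2$, and Lotti & Romani (1983) give $\omega(1,\kappa,1)-\kappa\to1$ as $\kappa\to\infty$. With $\beta=0.17$ and large $\nu$, the same two steps then give $\gamma=1.98$.

## C The grid splitting

### C.1 Exact identity

Start with $\mathcal C_0=[E^2]$ and $\mathcal G_0=[E]^{E^2}$. A row is a grid point with one coordinate for each column in $\mathcal C_0$. Write $s\sim_ct$ if $s$ and $t$ agree outside coordinate $c$. The classes of this relation are *lines in direction $c$*, each containing $E$ points.

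Put $D_c(t,s)=1/(t_c-s_c)$ when $s\sim_ct$ and $s\ne t$, and put $D_c(t,s)=0$ otherwise. Define

$$\mathsf J(e,c,t,s)=\mathbf 1[e=c,\ s\sim_ct],\qquad \mathsf A(e,c,t,s)=s_eD_c(t,s),\qquad \mathsf B(e,c,t,s)=-t_eD_c(t,s).$$

For distinct points on a line in direction $c$, we have $(s_e-t_e)/(t_c-s_c)=-\mathbf 1[e=c]$. Hence $\mathsf A+\mathsf B$ cancels exactly the entries of $\mathsf J$ with $s\ne t$, and

$$\mathsf I=\mathsf J+\mathsf A+\mathsf B. \tag{4}$$

Now take $\mathcal C=\mathcal C_0^\ell$ and $\mathcal G=\mathcal G_0^\ell$, which have the sizes in Lemma 3. Their identity kernel is $\mathsf I^{\otimes\ell}$. Expand each factor as $\mathsf B+(\mathsf J+\mathsf A)$, and treat the resulting terms in two ways.

- If a term has at least $\ell/3$ factors $\mathsf B$, rewrite every other factor as $\mathsf I-\mathsf B$.
- Otherwise, rewrite every factor $\mathsf B$ as $\mathsf I-\mathsf J-\mathsf A$.

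Expanding fully gives at most $\sum_j\binom\ell j3^j2^{\ell-j}=5^\ell$ signed tensor products, which we call *words*. A *right word* uses only $\mathsf I,\mathsf B$ and has at least $\ell/3$ factors $\mathsf B$. A *left word* uses only $\mathsf I,\mathsf J,\mathsf A$ and has at least $2\ell/3$ factors other than $\mathsf I$. Every word produced is of one of these two kinds.

### C.2 Summaries as matrix products

A representation in Equation 1 has *shape* $(m_1,m_2,m_3)$ if its summaries are

$$U_{g,o}=\sum_{i=1}^{m_2}\widehat y_{g,i}\,\widehat z_{g,i,o},\qquad g\in[m_1d],\quad o\in[m_3], \tag{5}$$

for linear maps $y\mapsto\widehat y$ and $z\mapsto\widehat z$. Right representations use $x$ in place of $y$. The width is at most $dm_1m_3$.

Representations on the same side combine under tensor products, and their shapes multiply coordinatewise. Indeed, Equations 1 and 5 are identities between coefficient arrays, so we may take tensor products of $F$ and of both linear maps.

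Table 3: **Representations on one grid.** Here $d=|\mathcal G_0|$, $\Lambda$ ranges over lines in direction $c$, and $(D_cx)_t=\sum_sD_c(t,s)x_s$. A dash denotes an index with one value.

| Form | Kernel | Side | Summaries | $g$ | $i$ | $o$ | Shape |
|---|---|---|---|---|---|---|---|
| 1 | $\mathsf I,\mathsf J,\mathsf A$ | left | $y_tz_{ct}$ | $t$ | – | $c$ | $(1,1,E^2)$ |
| 2 | $\mathsf J$ | left | $\sum_{t\in\Lambda}y_tz_{ct}$ | $(c,\Lambda)$ | $t_c$ | – | $(E,E,1)$ |
| 3 | $\mathsf A$ | left | $\sum_c\sum_{t\sim_cs}D_c(t,s)y_tz_{ct}$ | $s$ | $(c,t_c)$ | – | $(1,E^3,1)$ |
| 4 | $\mathsf I$ | right | $x_tz_{ct}$ | $t$ | – | $c$ | $(1,1,E^2)$ |
| 5 | $\mathsf B$ | right | $\sum_c(D_cx)_tz_{ct}$ | $t$ | $c$ | – | $(1,E^2,1)$ |
| 6 | $\mathsf B$ | right | $x_sz_{ct}$ for $t\sim_cs$ | $s$ | – | $(c,t_c)$ | $(1,1,E^3)$ |

Forms 1, 4 and 6 list every pair product that occurs in the kernel. Forms 2, 3 and 5 follow from

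$$\mathsf J[x,y,z]_e=\sum_{\Lambda\text{ in direction }e}\ \sum_{s\in\Lambda}x_s\sum_{t\in\Lambda}y_tz_{et},$$

$$\mathsf A[x,y,z]_e=\sum_ss_ex_s\sum_{c,t}D_c(t,s)y_tz_{ct},\qquad \mathsf B[x,y,z]_e=-\sum_tt_ey_t\sum_c(D_cx)_tz_{ct}.$$

Form 2 has $E^2\cdot|\mathcal G_0|/E=E|\mathcal G_0|$ values of $g$, as its shape requires.

### C.3 Proof of Lemma 3

Write a shape as $(p^{\mu_1},p^{\mu_2},p^{\mu_3})$, recalling that $p=E^{2\ell}$.

**Left words.** Select $2\ell/3$ positions not containing $\mathsf I$. Let $\lambda$ be the fraction of these containing $\mathsf J$. Use form 2 at the selected $\mathsf J$ positions. Use form 3 at half of the selected $\mathsf A$ positions, rounding down, and form 1 everywhere else.

Up to this rounding, forms 2, 3 and 1 occupy fractions $2\lambda/3$, $(1-\lambda)/3$ and $(2-\lambda)/3$ of the positions. Up to constant factors in the shape, we obtain

$$\mu=\lambda\left(\tfrac13,\tfrac13,\tfrac13\right)+(1-\lambda)\left(0,\tfrac12,\tfrac23\right). \tag{6}$$

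**Right words.** Let $f\ge1/3$ be the fraction of positions containing $\mathsf B$. Use form 4 at every $\mathsf I$. If $f\le2/3$, use form 5 at every $\mathsf B$, giving $\mu=(0,f,1-f)$. If $f>2/3$, use form 5 at $2\ell/3$ of them and form 6 at the rest. This gives $\mu_1=0$, $\mu_2=2/3$ and $\mu_3\le1/2$.

In all cases, padding with zeros lets us take

$$\mu=\left(0,\tfrac12,\tfrac23\right)\qquad\text{or}\qquad\mu=\left(0,\tfrac23,\tfrac12\right). \tag{7}$$

**Width and linear maps.** Equations 6 and 7 give

$$\mu_1+\mu_3\le\tfrac23,\qquad \mu_1+\mu_2\le\tfrac23,\qquad \mu_1+\mu_2+\mu_3\le\tfrac76.$$

The first inequality proves the width bound. Each linear map in Equation 5 is a tensor product of $\ell$ matrices whose sizes depend only on $E$. We apply these one factor at a time (Yates, 1937). No map in Table 3 reduces dimension, so the cost is $O(\ell)$ times the output size. Transforming the $p$ vectors costs $O(\ell dp^{5/3})$, and transforming $z$ costs $O(\ell dp^{7/6})$.

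**Products.** For each of the $O(dp^{\mu_1})$ values of $g$, one matrix product evaluates Equation 5 for all $p$ vectors. The total exponent, apart from the factor $d$, is

$$h(\mu)=\mu_1+\omega(1,\mu_2,\mu_3).$$

Equation 2 gives

$$h\left(\tfrac13,\tfrac13,\tfrac13\right)\le\tfrac13+\tfrac43+\tfrac1{36}=\tfrac{61}{36},\qquad h\left(0,\tfrac12,\tfrac23\right)=h\left(0,\tfrac23,\tfrac12\right)\le\tfrac53+\tfrac1{48}<\tfrac{61}{36}.$$

Convexity extends the bound $61/36$ to Equation 6.

To make the constant uniform over words, round $\mu_2,\mu_3$ upward to multiples of $\eta/4$. By block multiplication, this increases $h$ by at most $\eta/2$. Only finitely many matrix shapes remain, so every word costs $O(dp^{61/36+\eta})$. □

### C.4 Proof of Theorem 1(ii) and Corollary 1

We allow $X,Y$ to have $P=p^j$ columns, for a fixed integer $j\ge1$. For every $\eta>0$, we find $\nu$ such that the cost is

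$$O\big((n+p^\nu)\,Pp^{25/36+2\eta}\big). \tag{8}$$

Choose $E$ with $5\le E^{2\eta}$. Padding the columns by a constant factor gives $p=E^{2\ell}$ with $\ell$ divisible by three. Lemma 3 supplies at most $5^\ell\le p^\eta$ kernels. Let $m=\Theta(dp^{2/3})$ be an integer at least $d$ that bounds their widths. Then $M=Pm$ is within a constant factor of a fixed power of $p$. Choose an integer $\kappa\ge2$ such that $M^{1/(2\kappa)}=O(p^\eta)$.

Process the rows in chunks of $N=M^\kappa$ batches, and consider one kernel on one chunk. Applying Lemma 3 to $P/p$ groups of columns computes its summaries in $O(Nd\,Pp^{25/36+\eta})$ operations.

The product in Lemma 1 fits within dimensions $M\times M^\kappa$ by $M^\kappa\times M$. Equation 2 gives $\omega(\kappa,1,1)\le\kappa+1+1/(4\kappa)$. This product therefore costs

$$O\big(NM^{1+1/(2\kappa)}\big)=O\big(Nd\,Pp^{2/3+\eta}\big).$$

Tabulating and applying $F$ costs $O(P^2pdm)=O(M^3)$, which is $O(NM)$. Summing over kernels and chunks proves Equation 8 for any constant $\nu$ with $Nd=O(p^\nu)$.

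Taking $P=p$ proves Theorem 1(ii). For Corollary 1, let $X$ and $Y$ contain all products of $(r-1)/2$ columns. They cost $O(P)$ per row to form, with $P=p^{(r-1)/2}$. The exponent in Equation 8 is then $r/2+7/36+2\eta$, which is below $r/2+1/5$ for small $\eta$. □

## D Proof of Theorem 2

**Recovery.** Since $|R\prod_{l\in S}Z_l|\le|R|$, each summand has sub-Gaussian norm at most $\tau$. Sub-Gaussian concentration and a union bound give, for a universal $c>0$,

$$\Pr\Big\{\max_S|\widehat T_S-T_S|\ge a/3\Big\}\le2p^3\exp(-cna^2/\tau^2).$$

This is at most $\delta$ when $C\ge1/c$. Outside this event, every triple in $\mathcal S$ has a larger absolute score than every other triple. Theorem 1 computes the scores, and linear-time selection finds the largest $|\mathcal S|$ in $O(p^3)$ further operations.

**Necessity.** Let the columns be independent fair signs. Under the law $\mathbb P_S$, let $R=a\prod_{l\in S}Z_l+(\tau/4)\xi$, with $\xi$ an independent standard Gaussian. The only nonzero third moment on a triple is $T_S=a$, and

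$$\|R\|_{\psi_2}\le a/\sqrt{\log2}+(\tau/4)\sqrt{8/3}\le\tau.$$

Distinct sign products are orthonormal. The divergence between two such laws on $n$ rows is therefore $D=16na^2/\tau^2$.

Suppose a procedure errs with probability at most $\delta$ under every $\mathbb P_S$. Fano's inequality and the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2) give, respectively,

$$D\ge(1-\delta)\log\binom p3-\log2\ge\tfrac12\log p,\qquad 2\delta\ge\tfrac12e^{-D}.$$

For $\delta\le1/8$, the second implies $D\ge\frac13\log(1/\delta)$. Together they give $n=\Omega(\tau^2a^{-2}\log(p/\delta))$. □

## E Independent copies of a tensor

**Corollary 2** (Rank per copy)**.** *There is a constant $\nu_0$ such that, for every complex $p\times p\times p$ tensor $W$ and every $n\ge p^{\nu_0}$, the direct sum of $n$ copies of $W$ has rank $O(np^{1.7})$.*

*Proof.* The algorithm in Theorem 1(ii) is an arithmetic circuit. Appending $O(p^3)$ gates computes $\sum_{ijk}W_{ijk}\Theta_{ijk}$. All partial derivatives of a polynomial can be computed with a constant-factor increase in circuit size (Baur & Strassen, 1983). The derivatives in $Z_{tk}$ are $\sum_{ij}W_{ijk}X_{ti}Y_{tj}$, which form $n$ independent copies of the bilinear map $W$. The rank of a bilinear map is at most twice the number of nonscalar multiplications in a circuit computing it (Bürgisser et al., 1997, Chapter 14). □

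**Cost and limits.** The proof applies to any per-row exponent $\gamma$ attained by arithmetic circuits. Take $W$ to be multiplication of $\sqrt p\times\sqrt p$ matrices, and write $\omega=\omega(1,1,1)$. The asymptotic sum inequality (Schönhage, 1981) bounds the rank of $n$ copies below by $np^{\omega/2}$. Hence $\gamma\ge\omega/2$, and exponents approaching one would imply $\omega=2$.
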